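\documentclass[reqno]{siamltex704}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\df}{\operatorname{def}}

\title{The optimal contrast exponent of sparse auxiliary space preconditioners for the lowest order weak Galerkin method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lowest order Raviart--Thomas weak Galerkin method in dimension $d=2,3$, for an exactly integrated scalar coefficient of contrast $\rho$ that may vary inside the elements. If all element averages are equal, the conforming linear auxiliary problem is a Poisson problem, and we show that the auxiliary space preconditioner of Chen, Wang, Wang and Ye has condition number $O(\rho^{2/(d+2)})$. This exponent cannot be lowered. Consider any preconditioner that adds a smoother to exact solves with arbitrary Stieltjes matrices, and whose smoother and transfer operators have $s$ nonzeros per unknown on average. On uniform meshes with $N$ unknowns, and for $s\le cN^{1-1/d}$, we construct two-phase coefficients with equal element averages for which every such preconditioner leaves $\Omega(N/s^2)$ eigenvalues of relative size $O(s^{19}\rho^{-2/(d+2)})$. The range of $s$ is sharp, since the exact inverse has this form with $s=O(N^{1-1/d})$. We also show that a preconditioner of any kind with a smaller exponent, and with set-up and application cost nearly linear in $N$ and polylogarithmic in $\rho$, would solve general dense linear systems in nearly quadratic time ($d=2$), or general sparse systems of order $m$ in time nearly $m^{3/2}$ ($d=3$).
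\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d=2,3$, be a polygon or a polyhedron, and let $u$ solve
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\end{equation}
The coefficient $a$ is a positive scalar function of contrast at most $\rho$, that is, $\sup a\le\rho\inf a$. Our aim is to determine how the quality of a preconditioner for the weak Galerkin discretization of \eqref{eq:pde} must deteriorate as $\rho$ grows. The answer is governed by the exponent
$$
\gamma=\frac{2}{d+2}.
$$

The weak Galerkin method is due to Wang and Ye \cite{WY}. Chen, Wang, Wang and Ye \cite{CWWY} preconditioned it by the auxiliary space method \cite{Xu}, combining a smoother with a solver for conforming linear elements; see also \cite{LX}. They obtained condition numbers independent of the mesh size, both for the original system and for a reduced system on the edges/faces. Their constants depend on the coefficient, and a direct comparison with $a\equiv1$ gives the bound $O(\rho)$. For the reduced system they treat variable coefficients by passing to a piecewise constant approximation. Their experiments with oscillating and discontinuous coefficients show moderate iteration counts. One may therefore hope that, with a better smoother or better transfer operators, the weak Galerkin system is always about as easy as the conforming one.

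We show that it is not, and we find the exact power of $\rho$ that is lost. Our results concern the $P_0$--$P_0$ element with Raviart--Thomas weak gradient, which is the element used in the experiments of \cite{CWWY}. Integrals are exact, and $S$ denotes the reduced matrix, of order $N$.
\begin{itemize}
\item On shape-regular, quasi-uniform meshes, a graph Laplacian preconditions $S$ with condition number $O(\rho^\gamma)$. So does the preconditioner of \cite{CWWY} when the element averages of $a$ are equal (Theorem \ref{thm:upper}).
\item Consider all preconditioners $B=R+\Pi L^{-1}\Pi^T$, where $R$ is positive semidefinite, $L$ is any Stieltjes matrix, and $R$ and $\Pi$ together have at most $sN$ nonzeros. On a uniform mesh of a square or cube, and for $1\le s\le cN^{1-1/d}$, there is a two-phase coefficient with all element averages equal to one for which every such $B$ has $\kappa(BS)\ge cs^{-19}\rho^\gamma$. The bound persists if any coarse correction of rank below $cN/s^2$ is added (Theorem \ref{thm:lower}). With $s=CN^{1-1/d}$ one can have $B=S^{-1}$.
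\item A single application of any preconditioner with $\kappa(BS)\le N^{O(1)}\rho^{\gamma-\eta}$, $\eta>0$, solves a general linear system of order proportional to $N^{1-1/d}$. That system may be dense if $d=2$ and is sparse if $d=3$ (Theorem \ref{thm:general}).
\end{itemize}
The first two results are unconditional, and the third is a reduction. In all our examples the conforming stiffness matrix is exactly that of the Laplacian.

The closest upper bound known to us is that of Boman, Hendrickson and Vavasis \cite{BHV}; see also \cite{ACST}. They approximate conforming stiffness matrices by graph Laplacians, with a bound proportional to the variation of the coefficient within an element. For jumps resolved by a coarse mesh, standard multilevel preconditioners leave only a few contrast-dependent small eigenvalues \cite{XZ,Zhu}, and spectral coarse spaces such as \cite{GenEO} are designed to remove small eigenvalues. In our examples with bounded $s$, the small eigenvalues form a fixed fraction of the spectrum. Negative results are known for particular methods, for instance for overlapping Schwarz smoothers applied to anisotropic diffusion \cite{KSP}. Kyng and Zhang \cite{KZ} proved that several structured classes, among them two-dimensional truss matrices, are as hard as general linear systems. Our third result follows their program. We know of no earlier sharp contrast exponent for a comparable class of preconditioners.

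The mechanism lies in the reduced system. Eliminating the interior unknown turns a scalar coefficient into a tensor, and one small conducting ball placed off the barycenter makes this tensor nearly singular in a direction of our choice. Each element then enforces prescribed linear relations among its face values. We wire these relations into an arbitrary homogeneous linear system. The wiring uses familiar ideas from circuit layout \cite{LR,McColl}. For the second result the system is an expander code, and laying out such codes on a lattice is an idea from coding theory; see \cite{LWH}.

Section \ref{sec:wg} describes the scheme and computes the reduced system, and Section \ref{sec:upper} proves the upper bounds. The coefficients are constructed in Section \ref{sec:comp}. Sections \ref{sec:lower} and \ref{sec:general} contain the lower bound and the reduction, and Section \ref{sec:final} draws conclusions.

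\section{The weak Galerkin scheme and its reduced system}\label{sec:wg}
This section fixes the notation and records two facts about a single element.

Let $\T_h$ be a shape-regular, quasi-uniform simplicial mesh of $\Omega$. We say ``face'' also when $d=2$. An element $K$ has barycenter $x_K$ and diameter $h_K$, and $\bar a_K$ is the average of $a$ over $K$. Constants hidden in $\lesssim$ and $\approx$ never depend on the mesh size, on $a$, on $\rho$, or on the parameters $m$ and $s$ used below. For symmetric matrices, $\preceq$, $\lesssim$ and $\approx$ refer to quadratic forms. The Euclidean, $\ell^1$ and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$, and $\one$ is a vector of ones. A \emph{Stieltjes matrix} is a symmetric positive definite (SPD) matrix with nonpositive off-diagonal entries. We use the standard facts that its inverse is entrywise nonnegative and that its Schur complements are Stieltjes.

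A weak function has one value $v_K$ per element and one value $v_e$ per face, with $v_e=0$ on $\partial\Omega$. On $K$, its weak gradient is the member of
$$
RT_0(K)=\{g+c(x-x_K):\ g\in\R^d,\ c\in\R\}
$$
determined by
$$
(\nabla_wv,q)_K=-(v_K,\nabla\cdot q)_K+\sum_{e\subset\partial K}(v_e,q\cdot n_e)_e\qquad\text{for all }q\in RT_0(K),
$$
where $n_e$ is the outward unit normal. The stiffness matrix $A$ represents $(a\nabla_wv,\nabla_wv)$. The reduced matrix $S$ is its Schur complement on the $N$ interior faces. From now on $v\in\R^N$ is a vector of face values, $v|_K\in\R^{d+1}$ lists its values on the faces of $K$, and $\|v\|_S^2=v^TSv$. Put
$$
g_K(v)=|K|^{-1}\sum_{e\subset\partial K}|e|\,v_e\,n_e .
$$
This is the gradient of the affine function with value $v_e$ at the barycenter of each face $e$ of $K$. Consequently
\begin{equation}\label{eq:gK}
h_K|g_K(v)|\approx\dist(v|_K,\R\one).
\end{equation}

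\begin{lemma}\label{lem:tensor}
We have $\|v\|_S^2=\sum_K|K|\,g_K(v)^TT_K\,g_K(v)$, where
\begin{equation}\label{eq:Tmin}
g^TT_Kg=\min_{c\in\R}\frac1{|K|}\int_Ka\,|g+c(x-x_K)|^2 .
\end{equation}
Explicitly, $T_K=\bar a_KI-b_Kb_K^T/\sigma_K$, with
$$
b_K=\frac1{|K|}\int_Ka\,(x-x_K),\qquad \sigma_K=\frac1{|K|}\int_Ka\,|x-x_K|^2 .
$$
\end{lemma}
\begin{proof}
Write $\nabla_wv=g+c(x-x_K)$ on $K$. Constant test functions give $g=g_K(v)$, and $q=x-x_K$ gives
$$
c\int_K|x-x_K|^2=d\,|K|\Big(\frac1{d+1}\sum_{e\subset\partial K}v_e-v_K\Big).
$$
Minimizing the energy over $v_K$ is therefore the same as minimizing over $c$. The function to be minimized in \eqref{eq:Tmin} is $\bar a_K|g|^2+2c\,g\cdot b_K+c^2\sigma_K$.
\end{proof}

\begin{lemma}\label{lem:weight}
For all $q\in RT_0(K)$,
\begin{equation}\label{eq:weight}
\rho^{-\gamma}\,\bar a_K\int_K|q|^2\lesssim\int_Ka|q|^2\lesssim\bar a_K\int_K|q|^2 .
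\end{equation}
Moreover, $\rho^{-\gamma}\bar a_KI\lesssim T_K\preceq\bar a_KI$.
\end{lemma}
\begin{proof}
Let $q=g+c(x-x_K)$ be normalized by $\max_K|q|=1$. Then $\int_K|q|^2\approx|K|$, and the right inequality follows.

Let $t=\frac12\rho^{-1/(d+2)}$ and $K_t=\{x\in K:|q(x)|<t\}$. If $K_t$ is nonempty, then $|c|h_K\ge\frac12$, and $K_t$ lies in a ball of radius $t/|c|\le2th_K$. Hence $|K_t|\lesssim t^d|K|$. Since $|K|\inf_Ka\lesssim\int_Ka|q|^2$, we get
$$
\int_Ka\le t^{-2}\int_Ka|q|^2+\rho\,|K_t|\inf_Ka\lesssim(t^{-2}+\rho t^d)\int_Ka|q|^2\lesssim\rho^\gamma\int_Ka|q|^2 .
$$
This gives the left inequality. The bounds for $T_K$ follow from \eqref{eq:Tmin}, by using $\int_K|q|^2\ge|K||g|^2$ for the lower one and $c=0$ for the upper one.
\end{proof}

\section{An upper bound for the auxiliary space preconditioner}\label{sec:upper}
We now turn Lemma \ref{lem:weight} into condition number estimates. Assume that the mesh has an interior vertex. Let $\cA$ be the conforming linear stiffness matrix of \eqref{eq:pde}, let $\Pi_0$ map a conforming function to its face averages, and let $D$ be the diagonal of $S$. Put $B_0=\Pi_0\cA^{-1}\Pi_0^T$. In matrix form, the additive and multiplicative preconditioners of \cite{CWWY} for the reduced system are given by
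$$
B_{\rm add}=D^{-1}+B_0,\qquad I-B_{\rm mul}S=(I-R_0S)(I-B_0S)(I-R_0S),
$$
where we take the Jacobi smoother in the first and the symmetric Gauss--Seidel smoother $R_0$ in the second.

For conforming $w$ we have $g_K(\Pi_0w)=\nabla w|_K$, so $\Pi_0^TS\Pi_0\preceq\cA$. Also, $S$ is a sum of positive semidefinite element matrices of order at most $d+1$. Thus
\begin{equation}\label{eq:max}
B_0\preceq S^{-1},\qquad D^{-1}\preceq(d+1)S^{-1}.
\end{equation}

\begin{lemma}\label{lem:mul}
$B_{\rm mul}\approx B_{\rm add}$.
\end{lemma}
\begin{proof}
The argument is standard; we include it to show that $\rho$ does not enter. Write $S=U^T+D+U$ with $U$ strictly upper triangular. Then
$$
R_0^{-1}=(D+U)^TD^{-1}(D+U)=S+U^TD^{-1}U\succeq S .
$$
The matrix $D^{-1/2}UD^{-1/2}$ has at most $2d$ nonzeros in each row and column, all of modulus at most one. So $R_0^{-1}\lesssim D$. The Cauchy--Schwarz inequality applied to $v^TDv\le2v^T(D+U)v$ gives $D\preceq4R_0^{-1}$. Hence $R_0\approx D^{-1}$. Next,
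$$
B_{\rm mul}=2R_0-R_0SR_0+(I-R_0S)B_0(I-SR_0).
$$
Here $R_0\preceq2R_0-R_0SR_0\preceq2R_0$, and $R_0SB_0SR_0\preceq R_0$ by \eqref{eq:max}. The triangle inequality for the seminorm of $B_0$ now gives $B_{\rm mul}\approx R_0+B_0$.
\end{proof}

Define a Stieltjes matrix $L_a$, the Laplacian of a sparse graph on the faces, by
$$
v^TL_av=\sum_K\bar a_Kh_K^{d-2}\sum_{e,e'\subset\partial K}(v_e-v_{e'})^2 .
$$

\begin{theorem}\label{thm:upper}
For every scalar coefficient of contrast at most $\rho$, we have $\kappa(L_a^{-1}S)\lesssim\rho^\gamma$. If all the averages $\bar a_K$ are equal, then also
$$
\kappa(B_{\rm add}S)\approx\kappa(B_{\rm mul}S)\lesssim\rho^\gamma .
$$
\end{theorem}
\begin{proof}
Lemmas \ref{lem:tensor} and \ref{lem:weight} and \eqref{eq:gK} give $\rho^{-\gamma}L_a\lesssim S\lesssim L_a$.

For the second claim, scale so that $\bar a_K=1$, and let $S_1$, $D_1$ belong to $a\equiv1$. Both coefficients have the same $\cA$. By the final theorem of \cite[Section 4.2]{CWWY}, applied to $a\equiv1$ with the Jacobi smoother, $\kappa((D_1^{-1}+B_0)S_1)\lesssim1$. As $\lambda_{\max}(D_1^{-1}S_1)\ge1$, this implies $D_1^{-1}+B_0\gtrsim S_1^{-1}$. Lemma \ref{lem:weight} gives $S\preceq S_1\lesssim\rho^\gamma S$, and in particular $D\preceq D_1$. Therefore
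$$
B_{\rm add}\succeq D_1^{-1}+B_0\gtrsim S_1^{-1}\gtrsim\rho^{-\gamma}S^{-1}.
$$
Combine this with \eqref{eq:max} and Lemma \ref{lem:mul}.
\end{proof}

\begin{remark}
Only the contrast within each element was used. Systems with the matrix $L_a$ can be solved in nearly linear time \cite{ST}.
\end{remark}

\section{Composites that encode a linear system}\label{sec:comp}
In this section we construct the coefficients used in the rest of the paper. A dilation multiplies $S$ by a constant, so we take $\Omega=(0,n)^d$, divided into unit cubes. Each cube is cut into translates of the $d!$ simplices
$$
K_\pi=\{1\ge x_{\pi(1)}\ge\dots\ge x_{\pi(d)}\ge0\},
$$
where $\pi$ runs over the permutations. Then $N\approx n^d$. A \emph{block of side $\ell$} is a cube made of $\ell^d$ unit cubes.

\subsection{One inclusion per element}
Fix $r_0>0$ such that each element $K$ contains the ball of radius $2r_0$ about $x_K$.

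\begin{definition}
For each $K$, let $\nu_K$ be a unit vector or zero, and let $\omega_K$ be the ball with center $x_K+r_0\nu_K$ and radius $r_0\rho^{-1/(d+2)}$. The associated \emph{composite of contrast $\rho$} is the coefficient equal to $\rho\alpha$ on the balls and to $\alpha$ elsewhere, where $\alpha^{-1}=1+(\rho-1)|\omega_K|/|K|$.
\end{definition}

The number $\alpha$ is the same for all elements, and $\bar a_K=1$. Thus $\cA$ is the five-point or seven-point Laplacian for every composite.

\begin{lemma}\label{lem:rule}
For each $K$, let $Z_K\subset\R^{d+1}$ be a subspace of dimension at most two that contains $\one$. One can choose $\nu_K$, depending only on $K$ and $Z_K$, such that for all $\rho\ge1$ and all $v$,
$$
\sum_K\dist(v|_K,Z_K)^2\lesssim\|v\|_S^2\lesssim\sum_K\dist(v|_K,Z_K)^2+\rho^{-\gamma}|v|^2 .
$$
\end{lemma}
\begin{proof}
The space $g_K(Z_K)$ has dimension at most one. Let $\nu_K$ span it, and put $P_K=I-\nu_K\nu_K^T$. By \eqref{eq:gK}, $|P_Kg_K(v)|\approx\dist(v|_K,Z_K)$.

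On $K$ we have $a=\alpha+\alpha(\rho-1)\chi_{\omega_K}$. The constant part has zero first moment about $x_K$, so $b_K=(1-\alpha)r_0\nu_K$. Lemma \ref{lem:tensor} gives
$$
g^TT_Kg=|P_Kg|^2+\varepsilon_K(\nu_K\cdot g)^2,\qquad\varepsilon_K=\nu_K^TT_K\nu_K\ge0 .
$$
Take $g=\nu_K$ and $c=-1/r_0$ in \eqref{eq:Tmin}. The resulting field is bounded on $K$ and has modulus at most $\rho^{-1/(d+2)}$ on $\omega_K$. So $\varepsilon_K\lesssim\alpha+\rho^{-\gamma}$. Finally, $\alpha^{-1}\ge\rho|\omega_K|/|K|\gtrsim\rho^\gamma$.
\end{proof}

\subsection{Networks}
A \emph{network} is a finite graph without isolated vertices, possibly with parallel edges, in which some vertices of degree three are designated as \emph{gates}. Each gate carries weights $\lambda_f$ on its three edges, with
$$
\textstyle\sum_f\lambda_f=0,\qquad\frac12\le\max_f|\lambda_f|\le2 .
$$
Let $y$ be a real function on the edges. Its \emph{defect} at a gate is $|\sum_f\lambda_fy_f|$. Its defect at any other vertex is the largest difference of two values on incident edges. The sum of all defects is $\df(y)$, and $y$ is a \emph{state} if $\df(y)=0$.

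A \emph{lattice network} is a network that is a subgraph of the grid $\mathbb Z^d$, in which no two gates are adjacent and each gate has two collinear edges. We identify lattice points with unit cubes.

\begin{lemma}\label{lem:embed}
Let the vertices of a lattice network be cubes of a block $\Gamma$. There are distinct faces $e(f)$ interior to $\Gamma$, one for each edge $f$, and spaces $Z_K$, $K\subset\Gamma$, as in Lemma \ref{lem:rule}, with the following properties.
\begin{enumerate}
\item[(i)] For every $v$, the function $y_f=v_{e(f)}$ satisfies $\df(y)\lesssim\sum_{K\subset\Gamma}\dist(v|_K,Z_K)$.
\item[(ii)] For every state $y$ there is a $v$, supported on faces interior to $\Gamma$, with $v_{e(f)}=y_f$, $|v|_\infty\le|y|_\infty$, and $v|_K\in Z_K$ for all $K\subset\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
The simplex $K_\pi$ has two faces on the boundary of its cube, lying in $x_{\pi(1)}=1$ and $x_{\pi(d)}=0$. Call its other faces \emph{inner}. For $d=2$ a cube has one inner face. For $d=3$ its six simplices and six inner faces form a cycle, so the inner faces remain connected through simplices after any one simplex is removed.

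At a gate, two of the edges, say $f_1$ and $f_2$, point in a positive coordinate direction $i$ and a negative coordinate direction $j\ne i$. Choose in that cube the simplex $K^*=K_\pi$ with $\pi(1)=i$ and $\pi(d)=j$, and let $e(f_1)$, $e(f_2)$ be its two boundary faces. These choices do not conflict, because gates are not adjacent. For every remaining edge $f$, let $e(f)$ be any mesh face in the side shared by its two cubes. The third edge $f_3$ of a gate crosses a different side, so $e(f_3)$ is not a face of $K^*$.

In each cube of the network, mark the inner faces and the faces $e(f)$ of the incident edges. For an element $K$ that is not one of the $K^*$, let $Z_K$ be spanned by $\one$ and the indicator vector of its marked faces, if any. Let $Z_{K^*}$ consist of the vectors that have a common value $z$ on the inner faces of $K^*$ and satisfy
$$
\lambda_{f_1}v_{e(f_1)}+\lambda_{f_2}v_{e(f_2)}+\lambda_{f_3}z=0 .
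$$
This space has dimension two and contains $\one$.

On an element $K\ne K^*$, the values of $v$ on two marked faces differ by at most $2\dist(v|_K,Z_K)$. By the connectivity noted above, the values on all marked faces of a cube $Q$, except $e(f_1)$ and $e(f_2)$ at a gate, agree up to $C\sum_{K\subset Q}\dist(v|_K,Z_K)$. At a gate, the displayed equation holds up to $C\dist(v|_{K^*},Z_{K^*})$ when $z$ is the value on an inner face of $K^*$. Summing over the cubes proves (i).

For (ii), put $v_{e(f)}=y_f$. On the inner faces of a gate put $y_{f_3}$, and on those of any other cube of the network put the common value of $y$ at that vertex. Put zero on all other faces. Then $v|_K\in Z_K$ by construction.
\end{proof}

\subsection{Layout of a matrix}
Fix a constant $\Delta$, on which hidden constants may depend. Call a matrix $H$ with $m$ columns \emph{admissible} if it has at most $m$ rows, each of $\ell^1$ norm at most one, and if, when $d=3$, it has at most $\Delta m$ nonzeros. Put
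$$
w=m^{1/(d-1)},\qquad\text{so that}\quad w^d=mw\le m^2 .
$$

\begin{lemma}\label{lem:layout}
Let $H$ be admissible and $\hat H=\frac14[H,\,-H]$. In $O(w^d)$ operations one can construct a lattice network in a box of side $O(w)$, disjoint sets $W_1,\dots,W_{2m}$ of at least $w$ edges each, and edges $f_j\in W_j$, with the following properties.
\begin{enumerate}
\item[(i)] For every $y$, the vector $z_j=y_{f_j}$ satisfies $|\hat Hz|_\infty\lesssim\df(y)$, and $|y_f-z_j|\lesssim\df(y)$ for all $f\in W_j$.
\item[(ii)] For every $z\in\ker\hat H$ there is a state with $y_{f_j}=z_j$ and $|y|_\infty\le|z|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: an abstract network $\cG$.} The rows of $\hat H$ have sum zero and $\ell^1$ norm at most $\frac12$. So the numbers $\sigma_{ij}=1+\sum_{l\le j}\hat H_{il}$ lie in $[\frac12,\frac32]$, and $\sigma_{i0}=\sigma_{i,2m}=1$.

Use all positions $(i,j)$ if $d=2$, and the nonzero positions if $d=3$. For each position create a gate and an ordinary vertex, called a tap, and join them by an edge, called a link. Join the gates of row $i$ in a cycle, in the order of $j$. Join the taps of column $j$ by a path that begins and ends at new vertices of degree one. At the gate $(i,j)$, give the outgoing edge, the incoming edge and the link the weights
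$$
\sigma_{ij},\qquad-\sigma_{i,j-1},\qquad-\hat H_{ij}.
$$

Let $z_j$ be the value of $y$ on the first edge of column $j$. The value on any link of that column differs from $z_j$ by at most $\df(y)$. When the gate expressions of row $i$ are added, the cycle edges cancel. Hence $|\hat Hz|_\infty\le2\df(y)$.

Conversely, let $\hat Hz=0$. Assign $z_j$ to the path and links of column $j$, and assign $\sigma_{ij}^{-1}\sum_{l\le j}\hat H_{il}z_l$ to the edge leaving the gate $(i,j)$. This is a state bounded by $|z|_\infty$.

\emph{Step 2: a drawing for $d=2$.} Draw column $j$ as the segment from $(2j,-m)$ to $(2j,3m+2)$, and row $i$ as the boundary of $[0,4m+1]\times[3i,3i+1]$. Put the gate $(i,j)$ at $(2j-1,3i)$ and its tap at $(2j,3i-1)$, and lead the link through $(2j-1,3i-1)$. The only unwanted intersections are straight crossings of rows with columns. Dilate the drawing by the factor eight.

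In coordinates centered at a crossing, erase the part of both paths inside $(-2,2)^2$ and insert three paths:
\begin{itemize}
\item the path along the boundary of $[-2,2]^2$ from $(0,2)$ through $(-2,0)$ and $(0,-2)$ to $(2,0)$;
\item the segment from $(-1,2)$ to $(-1,-2)$;
\item the path from $(-1,0)$ straight to $(1,0)$ and then straight to $(1,-2)$.
\end{itemize}
Make $(-1,2)$, $(-1,-2)$ and $(1,-2)$ gates. They separate the inserted graph into a top, a left, a bottom, a right and a central piece. With weights $(1,1,-2)$, their equations are
$$
y_{\rm top}+y_{\rm left}=2y_{\rm c},\qquad y_{\rm left}+y_{\rm bottom}=2y_{\rm c},\qquad y_{\rm bottom}+y_{\rm right}=2y_{\rm c}.
$$
Subtracting consecutive equations shows that the values on opposite sides of the crossing agree, up to a constant times the sum of the defects in $[-2,2]^2$. Conversely, any horizontal and vertical values extend with zero defect, $y_{\rm c}$ being their mean.

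\emph{Step 3: a drawing for $d=3$.} Choose an integer $k$ with $w\le k\lesssim w$ such that $\cG$ has at most $k^2$ vertices. Call the points $(2p,2q,0)$, $0\le p<3k$, $0\le q<k$, terminals. Give each vertex its own three consecutive terminals with the same $q$, and place it at the middle one. If it has degree three, join it by straight segments to the outer two. Each end of each edge now has a terminal of its own.

Orient the edges, and write $(2p,2q,0)$ and $(2p',2q',0)$ for the initial and final terminal of an edge. Color the edges with integers $c\in[k,5k]$ so that edges with the same $q$, or with the same $p'$, get different colors. An edge conflicts with fewer than $4k$ others, so greedy coloring succeeds in $O(k)$ operations per edge. Route the edge by straight segments through
\begin{align*}
&(2p,2q,0),\ (2p,2q,2c),\ (2p,2q+1,2c),\ (2p'+1,2q+1,2c),\\
&(2p'+1,2q+1,2c+1),\ (2p'+1,2q',2c+1),\ (2p',2q',2c+1),\ (2p',2q',0).
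\end{align*}
The first and last segments lie above the edge's own terminals. Every other lattice point of the route has height $2c$ and second coordinate $2q+1$, or height $2c+1$ and first coordinate $2p'+1$. So different routes are disjoint.

\emph{Step 4: conclusion.} In both dimensions we have a lattice network in a box of side $O(w)$. Let $W_j$ be the lattice path representing the first edge of column $j$. It has at least $w$ edges; let $f_j$ be the first one.

Given $y$ on the lattice network, assign to each edge of $\cG$ the value on the first lattice edge of its path. The variation of $y$ along that path is at most a constant times the sum of the defects at its interior vertices and in the crossings it passes. Each crossing lies on two paths, and each path has two ends. So the function obtained on $\cG$ has total defect $O(\df(y))$, and (i) follows from Step 1. Every state of $\cG$ extends to the lattice network with the same maximum norm, which gives (ii).
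\end{proof}

The next proposition collects everything that is needed later.

\begin{proposition}\label{prop:encode}
Let $H$ be admissible. There are an integer $\ell\lesssim w$ and a number $\Lambda\lesssim m$ with the following property. In any block $\Gamma$ of side $\ell$ one can choose the vectors $\nu_K$ and $2m$ distinct interior faces $e_1,\dots,e_{2m}$ such that the matrix $X$ defined by $(Xv)_j=v_{e_j}-v_{e_{m+j}}$, $1\le j\le m$, satisfies (a)--(c) below. This holds for every $\rho\ge1$ and every choice of the $\nu_K$ outside $\Gamma$.
\begin{enumerate}
\item[(a)] $|HXv|_\infty\le\Lambda\|v\|_S$ for all $v$.
\item[(b)] If $k$ entries of $Xv$ exceed $\Lambda\|v\|_S$ in modulus, then $v$ is nonzero on at least $kw$ faces interior to $\Gamma$.
\item[(c)] For each $x\in\ker H$ there is a $v$, supported on faces interior to $\Gamma$, with $Xv=x$ and $\|v\|_S\le\Lambda\rho^{-\gamma/2}|x|_\infty$.
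\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemmas \ref{lem:layout}, \ref{lem:embed} and \ref{lem:rule} in turn. Put $e_j=e(f_j)$ and $\Lambda=C\ell^{d/2}$ with $C$ large. For $y_f=v_{e(f)}$, the Cauchy--Schwarz inequality gives
$$
\df(y)\lesssim\sum_{K\subset\Gamma}\dist(v|_K,Z_K)\lesssim\ell^{d/2}\|v\|_S .
$$
Since $HXv=4\hat Hz$, Lemma \ref{lem:layout}(i) gives (a). It also shows that the values of $y$ on $W_j$ are within $\frac12\Lambda\|v\|_S$ of $z_j$. If $|z_j-z_{m+j}|>\Lambda\|v\|_S$, then $y$ therefore has no zero on at least one of $W_j$ and $W_{m+j}$. This proves (b).

For (c), take $z=(x,0)$ in Lemma \ref{lem:layout}(ii), and extend the state by Lemma \ref{lem:embed}(ii). Lemma \ref{lem:rule} gives $\|v\|_S^2\lesssim\rho^{-\gamma}|v|^2\lesssim\rho^{-\gamma}\ell^d|x|_\infty^2$.
\end{proof}

\section{A lower bound for sparse auxiliary space preconditioners}\label{sec:lower}
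We show here that the exponent in Theorem \ref{thm:upper} is optimal in the following class.

\begin{definition}
An \emph{auxiliary space preconditioner of density $s$} is a matrix
\begin{equation}\label{eq:class}
B=R+\Pi L^{-1}\Pi^T,
\end{equation}
where $R$ is symmetric positive semidefinite, $L$ is a Stieltjes matrix of any order, and $R$ and $\Pi$ together have at most $sN$ nonzeros.
\end{definition}

All three matrices may depend on $a$ in any way. No locality is required, $L$ need not be sparse, and no set-up cost is charged. A block diagonal $L$ accounts for any number of auxiliary spaces. Local subdomain solves can be placed in $R$, and additive multilevel methods with point smoothers correspond to diagonal $L$. The matrix $L_a^{-1}$ has density $1$. For a composite, $B_{\rm add}$ has density $d+1$.

\subsection{Two known tools}
The first tool is a sparse matrix with a large kernel that contains no sparse vector.

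\begin{lemma}\label{lem:code}
There are absolute constants $\tau\in(0,1)$ and $\Delta$ such that for every large $m$ there is a matrix $H$ with $m$ columns, at most $m/2$ rows and at most $\Delta m$ nonzeros, whose rows and columns have $\ell^1$ norm at most one, and for which
$$
|x|_1\lesssim|Hx|_1\qquad\text{whenever $x$ has at most $\tau m$ nonzero entries.}
$$
\end{lemma}
\begin{proof}
We use \cite[Proposition 6 and the case $p=1$ in the proof of Theorem 1]{BGIKS}, with expansion parameter $\frac14$. For $1\le k\le m/2$, it provides a zero-one matrix $\Phi$ with $m$ columns, $O(k\log(m/k))$ rows and $O(\log(m/k))$ ones per column, such that $|\Phi x|_1\ge\frac12|x|_1$ for all $x$ with at most $k$ nonzeros.

Take $k=\lceil\tau m\rceil$, with $\tau$ so small that there are at most $m/4$ rows. Let the integer $\Delta$ bound the number of ones per column. Split each row into as few rows as possible with at most $4\Delta$ ones each. This adds at most $m/4$ rows and does not decrease $|\Phi x|_1$. Now divide by $4\Delta$.
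\end{proof}

The second tool is Vaidya's spanning tree approximation; see \cite{BGHNT}. A family of sets is \emph{laminar} if any two members are disjoint or nested. We write $u_U$ for the vector that agrees with $u$ on $U$ and vanishes elsewhere.

\begin{lemma}\label{lem:tree}
Let $L$ be a Stieltjes matrix of order $p$. There are a vector $u$, numbers $t_i>0$, and a laminar family of distinct sets $U_1,\dots,U_p\subset\{1,\dots,p\}$ such that
$$
L^{-1}\preceq\sum_{i=1}^pt_i\,u_{U_i}u_{U_i}^T\preceq p^3L^{-1}.
$$
\end{lemma}
\begin{proof}
The vector $u=L^{-1}\one$ is positive, and $L'=\operatorname{diag}(u)L\operatorname{diag}(u)$ has positive row sums. So $L'$ is the Laplacian of a connected weighted graph on $\{0,\dots,p\}$, with the value at $0$ fixed to zero. Let $L''$ be the corresponding matrix of a maximum weight spanning tree.

The graph has at most $p^2$ edges. The ends of each are joined by at most $p$ tree edges, none of smaller weight. Hence $L''\preceq L'\preceq p^3L''$. Let $1/t_i$ be the weight of the $i$th tree edge, and let $U_i$ be the set of vertices that it separates from $0$. Taking the differences along tree edges as coordinates gives $(L'')^{-1}=\sum_it_i\one_{U_i}\one_{U_i}^T$. Invert the inequalities and undo the scaling.
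\end{proof}

\subsection{The estimate on one block}
Apply Proposition \ref{prop:encode} to the matrix $H$ of Lemma \ref{lem:code}. Let $F$ be the set of faces interior to $\Gamma$.

\begin{lemma}\label{lem:sparse}
There is a number $\Lambda_1\lesssim m^2$ such that $|Xv|\le\Lambda_1\|v\|_S$ for every $v$ with at most $\tau mw$ nonzero entries in $F$.
\end{lemma}
\begin{proof}
Write $Xv=x'+x''$, where $x'$ contains the entries of modulus greater than $\Lambda\|v\|_S$. Then $|x''|_1\le m\Lambda\|v\|_S$, and by (b) the vector $x'$ has at most $\tau m$ nonzeros. Lemma \ref{lem:code} and (a) give
$$
|x'|_1\lesssim|Hx'|_1\le|HXv|_1+|Hx''|_1\le2m\Lambda\|v\|_S .
$$
So we may take $\Lambda_1=Cm\Lambda$.
\end{proof}

Assume that $m$ is large enough for $\mu\ge1$, where
$$
\mu=\tfrac14\tau m^2w\le m^3,\qquad\beta=2m\mu^4\Lambda_1^2\lesssim m^{17}.
$$
Neither number depends on $\rho$.

\begin{lemma}\label{lem:block}
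Let $B\preceq S^{-1}$ have the form \eqref{eq:class}, and suppose that the rows of $R$ and $\Pi$ indexed by $F$ contain at most $\mu$ nonzeros in total. Then some unit vector $x\in\ker H$ satisfies $x^TXBX^Tx\le\beta$.
\end{lemma}
\begin{proof}
\emph{Step 1: restriction to $F$.} The matrix $XBX^T$ involves only the principal submatrix $B_{FF}$. We have $B_{FF}\preceq(S^{-1})_{FF}=S_F^{-1}$, where $S_F$ is the Schur complement of $S$ on $F$. Lemma \ref{lem:sparse} holds for $S_F$, as one sees by applying it to extensions of least energy.

Let $J$ be the set of columns of $\Pi$ with a nonzero entry in a row of $F$. Then $|J|\le\mu$ and
$$
B_{FF}=R_{FF}+\Pi_{FJ}(L^{-1})_{JJ}\Pi_{FJ}^T,
$$
where $(L^{-1})_{JJ}$ is the inverse of a Stieltjes matrix. We drop the subscripts. Thus $R$ and $\Pi$ have at most $\mu$ nonzeros, and $L$ has order $p\le\mu$. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
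x^TXBX^Tx>\beta|x|^2\qquad\text{for all nonzero }x\in\ker H .
\end{equation}

\emph{Step 2: the smoother.} Let $\xi_j^T$ be the $j$th row of $X$. Call $j$ \emph{heavy} if $R\xi_j$ has more than $\tau mw$ nonzeros. The $\xi_j$ have disjoint supports, so at most $\mu/(\tau mw)=m/4$ indices are heavy. From $0\preceq R\preceq S^{-1}$ we get $RSR\preceq R$. If $j$ is not heavy, Lemma \ref{lem:sparse} therefore gives
$$
\xi_j^TR\xi_j\le|XR\xi_j|\le\Lambda_1\|R\xi_j\|_S\le\Lambda_1(\xi_j^TR\xi_j)^{1/2},
$$
so that $\xi_j^TR\xi_j\le\Lambda_1^2$.

Let $Y$ be the space of all $x\in\ker H$ that vanish at the heavy indices. Its dimension $k$ satisfies $m/4\le k\le m$. Bounding a positive semidefinite matrix by its trace, we find $x^TXRX^Tx\le m\Lambda_1^2|x|^2\le\frac12\beta|x|^2$ on $Y$. By \eqref{eq:contra},
\begin{equation}\label{eq:Pi}
x^TX\Pi L^{-1}\Pi^TX^Tx>\tfrac12\beta|x|^2\qquad\text{for all nonzero }x\in Y .
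\end{equation}
In particular $p\ge k$.

\emph{Step 3: a space without sparse vectors.} With the notation of Lemma \ref{lem:tree}, let $\Psi$ have the columns $t_i^{1/2}\Pi u_{U_i}$. Then $\Pi L^{-1}\Pi^T\preceq\Psi\Psi^T\preceq\mu^3S^{-1}$, and so
\begin{equation}\label{eq:Psi}
\|\Psi c\|_S\le\mu^{3/2}|c|\qquad\text{for all }c\in\R^p .
\end{equation}
Let the rows of $P$ form an orthonormal basis of $Y$. By \eqref{eq:Pi}, all $k$ singular values of the $k\times p$ matrix $PX\Psi$ exceed $(\beta/2)^{1/2}$.

As in \cite{GTZ}, choose a set $I_0$ of $k$ columns for which the square submatrix $G$ has the largest absolute determinant. Cramer's rule gives $PX\Psi=G\Theta$, where all entries of $\Theta$ have modulus at most one. Since $\|\Theta\|\le(m\mu)^{1/2}$,
$$
\sigma_{\min}(G)>\Big(\frac{\beta}{2m\mu}\Big)^{1/2}=\mu^{3/2}\Lambda_1 .
$$
Together with \eqref{eq:Psi}, this shows that $|X\Psi c|>\Lambda_1\|\Psi c\|_S$ for every nonzero $c$ supported in $I_0$. By Lemma \ref{lem:sparse}, every such $\Psi c$ has more than $\tau mw$ nonzeros.

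\emph{Step 4: counting.} For $i\in I_0$, remove from $U_i$ all sets $U_l$, $l\in I_0$, that it strictly contains, and call the remainder $U_i'$. By laminarity, the sets $U_i'$ are pairwise disjoint, and $u_{U_i'}=u_{U_i}-\sum_lu_{U_l}$, with the sum over the maximal removed sets. Thus $\Pi u_{U_i'}=\Psi c$, where $c$ is supported in $I_0$ and $c_i\ne0$. By Step 3, the columns of $\Pi$ indexed by $U_i'$ contain more than $\tau mw$ nonzeros. Summing over $i\in I_0$ gives more than $k\tau mw\ge\mu$ nonzeros, a contradiction.
\end{proof}

\subsection{The global estimate}
Repeating the block throughout $\Omega$ gives a bound independent of the mesh size, and many small eigenvalues.

\begin{theorem}\label{thm:lower}
There are constants $c,C>0$, depending only on $d\in\{2,3\}$, with the following property. Let $1\le s\le cn^{d-1}$ and $\rho\ge1$. On the uniform mesh of $(0,n)^d$ there is a composite of contrast $\rho$ such that, for every nonzero auxiliary space preconditioner $B$ of density $s$, at least $cN/s^2$ eigenvalues of $BS$ satisfy
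$$
\lambda\le Cs^{19}\rho^{-\gamma}\,\lambda_{\max}(BS).
$$
Moreover, if $E$ is symmetric positive semidefinite, $\operatorname{rank}E<cN/s^2$, and $B+E$ is positive definite, then
$$
\kappa\big((B+E)S\big)\ge C^{-1}s^{-19}\rho^{\gamma}.
$$
\end{theorem}
\begin{proof}
Let $m=\lceil C_1s\rceil$, with the large constant $C_1$ fixed below. If $c$ is small, then $\ell\le n$. Choose $J=\lfloor n/\ell\rfloor^d\gtrsim N/(mw)$ blocks of side $\ell$ with disjoint interiors. In each of them encode the matrix of Lemma \ref{lem:code} by Proposition \ref{prop:encode}, and put $\nu_K=0$ elsewhere. This defines the composite.

Given $B$, scale it so that $\lambda_{\max}(BS)=1$. For at least half of the blocks, the rows of $R$ and $\Pi$ indexed by the interior faces contain at most $2sN/J\lesssim smw$ nonzeros. The hidden constant does not depend on $C_1$, so we can fix $C_1$ to make this number at most $\mu=\frac14\tau m^2w$. Number these blocks $i=1,\dots,J'$, where $J'\ge J/2$, and let $X_i$ be their matrices.

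Lemma \ref{lem:block} gives unit vectors $x_i\in\ker H$ such that $\zeta_i=X_i^Tx_i$ satisfies $\zeta_i^TB\zeta_i\le\beta$. Property (c) gives $v_i$, supported in the interior of block $i$, with $X_iv_i=x_i$ and $\|v_i\|_S^2\le\Lambda^2\rho^{-\gamma}$. The $v_i$ are mutually $S$-orthogonal, and $\zeta_i^Tv_l=\delta_{il}$. For $0\ne t\in\R^{J'}$ put $\zeta=\sum t_i\zeta_i$ and $v=\sum t_iv_i$. Then
$$
\zeta^TS^{-1}\zeta\ge\frac{(\zeta^Tv)^2}{\|v\|_S^2}\ge\Lambda^{-2}\rho^\gamma|t|^2 .
$$
The positive semidefinite matrix $(\zeta_i^TB\zeta_l)$ has trace at most $J'\beta$, so at least $J'/2$ of its eigenvalues are at most $2\beta$. Hence there is a space of vectors $\zeta$, of dimension at least $J/4\gtrsim N/s^2$, on which
$$
\zeta^TB\zeta\le2\beta\Lambda^2\rho^{-\gamma}\,\zeta^TS^{-1}\zeta .
$$
Since $\beta\Lambda^2\lesssim m^{19}\lesssim s^{19}$, the Courant--Fischer theorem gives the first claim.

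If $\operatorname{rank}E$ is below the dimension of this space, the space contains a nonzero $\zeta$ with $E\zeta=0$. So $\lambda_{\min}((B+E)S)\le2\beta\Lambda^2\rho^{-\gamma}$, whereas $\lambda_{\max}((B+E)S)\ge1$.
\end{proof}

Taking $s=d+1$ and using Theorem \ref{thm:upper}, we obtain the exact order for the preconditioners of \cite{CWWY}.

\begin{corollary}
There is an $n_0$ such that, for all $n\ge n_0$ and $\rho\ge1$, the suprema of $\kappa(B_{\rm add}S)$ and $\kappa(B_{\rm mul}S)$ over all composites of contrast $\rho$ are both $\approx\rho^{2/(d+2)}$.
\end{corollary}

The restriction on $s$ in Theorem \ref{thm:lower} is sharp up to a constant. This follows from the known factorization of the inverse by nested dissection \cite{George,TF}.

\begin{proposition}\label{prop:nd}
On the uniform mesh, and for every coefficient, $S^{-1}$ is an auxiliary space preconditioner of density $O(n^{d-1})$.
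\end{proposition}
\begin{proof}
Cut $\Omega$ recursively along grid planes, each time halving a longest side as evenly as possible, until unit cubes remain. For a box $Q$, let $V(Q)$ be the space of vectors supported on its interior faces. If $Q$ is cut into $Q_1$ and $Q_2$, then $V(Q_1)$ and $V(Q_2)$ are $S$-orthogonal. The $S$-orthogonal complement of their sum in $V(Q)$ has dimension $O(b^{d-1})$, where $b$ is the longest side of $Q$.

Let the columns of $\Pi$ be $S$-orthonormal bases of all these complements and of the spaces of the unit cubes. Then $\Pi$ is square and $\Pi^TS\Pi=I$, so $S^{-1}=\Pi\Pi^T$. A face is interior to at most one box on each level, and $b$ decreases geometrically. So each row of $\Pi$ has $O(n^{d-1})$ nonzeros.
\end{proof}

\section{General preconditioners}\label{sec:general}
We now drop all assumptions on the form of $B$ and count operations instead. An operation is an arithmetic operation, a comparison or a square root on real numbers.

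\begin{theorem}\label{thm:general}
Fix $d\in\{2,3\}$, $\eta>0$, $\theta\ge1$ and $p,q\ge0$. Suppose that an algorithm, given a composite of contrast $\rho$ on a uniform mesh, its matrix $S$ and a vector $\xi$, returns $B\xi$ for an SPD matrix $B$ with
$$
\kappa(BS)=O(N^p\rho^{\gamma-\eta}),
$$
and that it uses $O(N^\theta\log^q(2\rho))$ operations, including set-up.

Let $M$ be a nonsingular real matrix of order $m$ with condition number at most a given $\kappa_0$. If $d=3$, assume that $M$ has $O(m)$ nonzeros. Then $Mx=b$ can be solved with relative Euclidean error $\delta\in(0,1)$ in
$$
O\big(m^{\theta d/(d-1)}\log^q(2m\kappa_0/\delta)\big)
$$
operations, using one call of the algorithm.
\end{theorem}
\begin{proof}
Scale $M$ and $b\ne0$ so that $M$ has Frobenius norm one and $|b|=1$. Then $\|M^{-1}\|\le\sqrt m\,\kappa_0$, and $x^*=M^{-1}b$ satisfies $1\le|x^*|\le\sqrt m\,\kappa_0$. The matrix $H=[M,\,-b]/(m+1)$ is admissible, and $(x^*,1)\in\ker H$.

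Apply Proposition \ref{prop:encode} with $\Gamma=\Omega$, so that $N\lesssim m^{d/(d-1)}$. Take $\rho=(2m\kappa_0/\delta)^{(d+2)j}$, where $j$ is a fixed large integer. The composite and $S$ can be computed in $O(m^{d/(d-1)})$ operations, because Lemma \ref{lem:tensor} needs only the moments of degree at most two of balls and simplices.

Let $\xi^T$ be the last row of $X$. Compute $v=B\xi$, write $Xv=(x,t)$, and return $x/t$. Here $t=\xi^TB\xi>0$. The output does not change when $B$ is scaled, so we may assume in the analysis that $\kappa^{-1}S^{-1}\preceq B\preceq S^{-1}$, with $\kappa=\kappa(BS)$. Then $\|v\|_S^2\le t$. Let $v^*$ be the vector given by (c) for $(x^*,1)$. Since $\xi^Tv^*=1$,
$$
t\ge\kappa^{-1}\xi^TS^{-1}\xi\ge\frac1{\kappa\|v^*\|_S^2}\ge\frac{\rho^\gamma}{\kappa\Lambda^2m\kappa_0^2}.
$$
By (a), $|M(x/t)-b|_\infty\le(m+1)\Lambda t^{-1/2}$. Therefore
$$
|x/t-x^*|\le m^{3/2}(m+1)\,\kappa_0^2\Lambda^2(\kappa\rho^{-\gamma})^{1/2}\lesssim m^{9/2+p}\kappa_0^2\,\rho^{-\eta/2}.
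$$
This is at most $\delta\le\delta|x^*|$ once $j$ is large enough, independently of $m$, $\kappa_0$ and $\delta$. Finally, $\log(2\rho)\lesssim\log(2m\kappa_0/\delta)$.
\end{proof}

\begin{remark}
For $\theta=1$ the cost is, up to logarithms, $m^2$ for dense systems and $m^{3/2}$ for sparse systems. We know of no algorithm with either speed. See \cite{DNR} for the problem of solving dense systems in quadratic time, and \cite{Kelner} for a nearly quadratic bound for sparse systems. Theorem \ref{thm:general} makes no claim about algorithms whose cost grows like a power of $\rho$.
\end{remark}

\section{Concluding remarks}\label{sec:final}
We end with three consequences and with the limits of the results.
\begin{enumerate}
\item The original system is no easier than the reduced one. The face block of $A^{-1}$ is $S^{-1}$. So the face block $B_b$ of any SPD preconditioner $B$ for $A$ satisfies $\kappa(B_bS)\le\kappa(BA)$. It inherits the form \eqref{eq:class} with no more nonzeros, and it can be applied by one application of $B$. The condition number bound of Theorem \ref{thm:lower} and the reduction of Theorem \ref{thm:general} therefore hold for $A$ as well.

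\item For piecewise constant tensors the exponent is one. The diffusion tensor $I-(1-\rho^{-1})\nu_K\nu_K^T$ has eigenvalues in $[\rho^{-1},1]$ and is unchanged by the elimination of $v_K$. Lemma \ref{lem:rule}, and with it Theorems \ref{thm:lower} and \ref{thm:general}, then holds with $1$ in place of $\gamma$. In this sense the linear dependence on the ellipticity ratio, which is implicit in \cite{CWWY}, cannot be improved for tensor coefficients.

\item The loss is caused by integrating $a$ against a nonconstant weak gradient. For all our composites, the conforming linear and Crouzeix--Raviart matrices are those of the Laplacian, since they involve only the averages $\bar a_K$. Replacing $a$ by these averages in the weak Galerkin form removes the difficulty, but it changes the discrete problem.

\item Our results concern the algebraic system for inclusions that the mesh does not resolve. The power $s^{19}$ has not been optimized. We have not determined the optimal exponent for higher degrees or for the Brezzi--Douglas--Marini family.
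\end{enumerate}

\begin{thebibliography}{99}
\bibitem{ACST} {\sc H. Avron, D. Chen, G. Shklarski and S. Toledo}, {\em Combinatorial preconditioners for scalar elliptic finite-element problems}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~694--720.

\bibitem{BGIKS} {\sc R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss}, {\em Combining geometry and combinatorics: a unified approach to sparse signal recovery}, arXiv:0804.4666.

\bibitem{BGHNT} {\sc M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen and S. Toledo}, {\em Support-graph preconditioners}, SIAM J. Matrix Anal. Appl., 27 (2006), pp.~930--951.

\bibitem{BHV} {\sc E. G. Boman, B. Hendrickson and S. Vavasis}, {\em Solving elliptic finite element systems in near-linear time with support preconditioners}, SIAM J. Numer. Anal., 46 (2008), pp.~3264--3284.

\bibitem{CWWY} {\sc L. Chen, J. Wang, Y. Wang and X. Ye}, {\em An auxiliary space multigrid preconditioner for the weak Galerkin method}, arXiv:1410.1012.

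\bibitem{DNR} {\sc M. Derezi\'nski, Y. Nakatsukasa and E. Rebrova}, {\em Towards universal convergence of backward error in linear system solvers}, arXiv:2604.16075.

\bibitem{George} {\sc A. George}, {\em Nested dissection of a regular finite element mesh}, SIAM J. Numer. Anal., 10 (1973), pp.~345--363.

\bibitem{GTZ} {\sc S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin}, {\em A theory of pseudoskeleton approximations}, Linear Algebra Appl., 261 (1997), pp.~1--21.

\bibitem{Kelner} {\sc J. A. Kelner}, {\em Solving linear systems in $\widetilde O(mn\log\frac{\kappa}{\epsilon})$ bit operations}, arXiv:2609.38101.

\bibitem{KSP} {\sc O. A. Krzysik, B. S. Southworth and B. Philip}, {\em Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers}, arXiv:2501.00938.

\bibitem{KZ} {\sc R. Kyng and P. Zhang}, {\em Hardness results for structured linear systems}, in Proc. 58th IEEE FOCS, 2017; arXiv:1705.02944.

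\bibitem{LR} {\sc F. T. Leighton and A. L. Rosenberg}, {\em Three-dimensional circuit layouts}, SIAM J. Comput., 15 (1986), pp.~793--813.

\bibitem{LX} {\sc B. Li and X. Xie}, {\em Multigrid weak Galerkin finite element method for diffusion problems}, arXiv:1405.7506.

\bibitem{LWH} {\sc T.-C. Lin, A. Wills and M.-H. Hsieh}, {\em Geometrically local quantum and classical codes from subdivision}, arXiv:2309.16104.

\bibitem{McColl} {\sc W. F. McColl}, {\em Planar crossovers}, IEEE Trans. Comput., C-30 (1981), pp.~223--225.

\bibitem{ST} {\sc D. A. Spielman and S.-H. Teng}, {\em Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~835--885.

\bibitem{GenEO} {\sc N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein and R. Scheichl}, {\em Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps}, Numer. Math., 126 (2014), pp.~741--770.

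\bibitem{TF} {\sc H. M. Tufo and P. F. Fischer}, {\em Fast parallel direct solvers for coarse grid problems}, J. Parallel Distrib. Comput., 61 (2001), pp.~151--177.

\bibitem{WY} {\sc J. Wang and X. Ye}, {\em A weak Galerkin finite element method for second-order elliptic problems}, J. Comput. Appl. Math., 241 (2013), pp.~103--115.

\bibitem{Xu} {\sc J. Xu}, {\em The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids}, Computing, 56 (1996), pp.~215--235.

\bibitem{XZ} {\sc J. Xu and Y. Zhu}, {\em Uniform convergent multigrid methods for elliptic problems with strongly discontinuous coefficients}, Math. Models Methods Appl. Sci., 18 (2008), pp.~77--105.

\bibitem{Zhu} {\sc Y. Zhu}, {\em Analysis of a multigrid preconditioner for Crouzeix--Raviart discretization of elliptic partial differential equation with jump coefficients}, Numer. Linear Algebra Appl., 21 (2014), pp.~24--38.
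\end{thebibliography}
\end{document}
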